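# BEST FIT TO AN INTEGRABLE RANDOM VARIABLE GIVEN A σ-LATTICE, BY A SINGLE MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Fix a probability space $(\Omega,\mathscr S,\mu)$ and a σ-lattice $\mathscr L\subset\mathscr S$. Each convex function $\Phi$ gives a measure $J_\Phi(f,h)$ of the error made in replacing a random variable $f$ by $h$, now called the expected Bregman divergence. For $\Phi(u)=u^2$ it is the mean squared error. (The terms are defined in §2.) Brunk [4, Theorem 5.1] proved that an integrable $f$ has an $\mathscr L$-measurable fit which is best for all $\Phi$ at once, in the strong sense of (1.1) below. This note gives a short proof, which also says how to find the fit.

THEOREM 1.1. *Let $f$ be integrable. Among the $\mathscr L$-measurable functions $k$ with $|k|\le 1$ there is one, $p$, which maximizes*

$$I(k)=\int\left(fk+\sqrt{1-k^2}\right)d\mu .$$

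*The function $g=p/\sqrt{1-p^2}$ is $\mathscr L$-measurable and integrable. Let $\Phi$ be any convex function, let $G$ be the interval on which it is finite, and suppose $f\in G$ a.e. Then $g\in G$ a.e., and*

$$J_\Phi(f,h)\ \ge\ J_\Phi(f,g)+J_\Phi(g,h) \tag{1.1}$$

*for every $\mathscr L$-measurable $h$ with $h\in G$ a.e.*

No smoothness or growth condition is placed on $\Phi$, and $h$ need not be integrable. The terms of (1.1) may be infinite.

Two constructions of $g$ are standard. The one in [4] projects truncations of $f$ in $L^2$, proves a comparison theorem for the projections, and takes a double limit. The one of Johansen [7] and of Brunk and Johansen [6] develops a Hahn decomposition for σ-lattices, applies it level by level, and assembles $g$ from the resulting sets. To reach an arbitrary $\Phi$, one then represents the divergence as a mixture of elementary losses and applies Fubini's theorem. This is the method of [4, §4]. It also underlies the recent optimality results of Jordan, Mühlemann and Ziegel [8] and of Arnold and Ziegel [1, §6], which cover functionals other than the mean as well.

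The present proof needs none of these steps. Since $k$ is bounded, $I$ is finite for every integrable $f$, so there is no square-integrable case to be treated first. One differentiation at the maximum shows that $g$ is finite and integrable, and yields two relations satisfied by $f-g$. Inequality (1.1) follows from these by clipping the derivative of $\Phi$ and using Fatou's lemma once.

Several ingredients are borrowed. The two relations, (3.1) and (3.2), are Brunk's [4], [5]. So is their use with the three-point identity when all terms are integrable [4, Theorem 3.2]; for finite $\Omega$ see also [2, Theorem 1.10]. The existence of $p$ is proved by the usual argument for nearest points in Hilbert space. The idea of finding a bounded transform of the desired function first comes from von Neumann's proof of the Radon–Nikodym theorem [10]. Mostovyi and Siorpaes [9] use a strictly convex function of bounded slope in another proof of that theorem. What appears to be new is the construction of the σ-lattice fit through $I$, together with the use of Lemma 4.1 in place of the mixture representation.

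The whole proof of Theorem 1.1 is in §§3 and 4, and it relies only on basic integration theory. Section 5 is a supplement. It checks that $g$ is the function constructed in [4], and recovers the companion result of that paper for non-integrable $f$ and bounded $h$, whenever its terms are defined.

**2. Definitions.** That $\mathscr L$ is a σ-lattice means that it contains $\emptyset$, $\Omega$, and the union and intersection of any sequence of its members. A function $h:\Omega\to[-\infty,\infty]$ is *$\mathscr L$-measurable* if $\{h<t\}\in\mathscr L$ for all real $t$, or equivalently if $\{h\le t\}\in\mathscr L$ for all real $t$. In Theorem 1.1, $g=\pm\infty$ where $p=\pm1$; this set will turn out to be null.

Constants are $\mathscr L$-measurable. The property is preserved by countable suprema and infima, and by composition with a nondecreasing function. It is also preserved by sums of real-valued functions, because

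$$\{h+k<t\}=\bigcup_{r\ \text{rational}}\{h<r\}\cap\{k<t-r\}.$$

Hence the class $K$ of $\mathscr L$-measurable functions with values in $[-1,1]$ is convex, and contains the pointwise upper limit of each of its sequences.

Let $\Phi:\mathbb R\to(-\infty,\infty]$ be convex, let $G=\{\Phi<\infty\}$, and let $\varphi$ be the left derivative of $\Phi$ on $G$. At an endpoint of $G$ the value of $\varphi$ may be infinite, and $0\cdot\infty$ is read as $0$. Put

$$\Delta(u,v)=\Phi(u)-\Phi(v)-(u-v)\varphi(v),\qquad u,v\in G, \tag{2.1}$$

and, for measurable $f,h$ lying in $G$ a.e.,

$$J_\Phi(f,h)=\int\Delta(f,h)\,d\mu .$$

The proof of Theorem 1.1 uses only two consequences of convexity: $\varphi$ is nondecreasing, and $0\le\Delta\le\infty$. It therefore applies equally to any other choice of supporting slopes.

**3. Construction of the fit.** In this section $f$ is integrable, and $s(x)=\sqrt{1-x^2}$.

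LEMMA 3.1. *The functional $I$ attains its supremum on $K$.*

*Proof.* The supremum $m$ is at most $1+\int|f|\,d\mu$. Since $s''\le-1$, the function $s(x)+x^2/2$ is concave on $[-1,1]$. So for $k,l\in K$,

$$\frac18\int(k-l)^2d\mu\ \le\ I\Big(\frac{k+l}2\Big)-\frac{I(k)+I(l)}2\ \le\ m-\frac{I(k)+I(l)}2 .$$

A maximizing sequence is thus Cauchy in $L^2$, and has a subsequence converging a.e. The pointwise upper limit $p$ of that subsequence belongs to $K$, and $I(p)=m$ by dominated convergence. ∎

LEMMA 3.2. *Let $p$ maximize $I$ on $K$. Then $g=p/s(p)$ is $\mathscr L$-measurable and integrable, and*

$$\int(f-g)\,\psi(g)\,d\mu=0\qquad\text{for every bounded Borel function }\psi, \tag{3.1}$$

$$\int(f-g)\,k\,d\mu\le0\qquad\text{for every bounded }\mathscr L\text{-measurable }k. \tag{3.2}$$

*Proof.* As an increasing function of $p$, the function $g$ is $\mathscr L$-measurable. For $k\in K$ and $0<\varepsilon\le1$ put

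$$q_\varepsilon=f\,(k-p)+\frac{s\big(p+\varepsilon(k-p)\big)-s(p)}{\varepsilon}.$$

The maximality of $p$ gives $\int q_\varepsilon\,d\mu\le0$. Since $s$ is concave, $q_\varepsilon$ increases as $\varepsilon\downarrow0$, starting from the integrable function $q_1$. By monotone convergence the limit $q$ is integrable, and $\int q\,d\mu\le0$.

For $k=0$ one has $q=+\infty$ on $\{|p|=1\}$, because $s(1-\varepsilon)/\varepsilon\to\infty$. Hence $|p|<1$ a.e. As $s'(p)=-g$, it follows for every $k$ that $q=(f-g)(k-p)$ a.e. This product is therefore integrable, and

$$\int(f-g)(k-p)\,d\mu\le0,\qquad k\in K. \tag{3.3}$$

The integrands for $k=1$ and $k=-1$ differ by $2(f-g)$. So $g$ is integrable.

Now let $\theta$ be a function on $[-1,1]$ with Lipschitz constant at most $1$ and with $\theta(\pm1)=0$. The two maps $x\mapsto x\pm\theta(x)$ are nondecreasing and fix $\pm1$. Thus both functions $p\pm\theta(p)$ lie in $K$, and (3.3) gives

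$$\int(f-g)\,\theta(p)\,d\mu=0. \tag{3.4}$$

By scaling, the Lipschitz constant may be arbitrary. The indicator of an open set $O\subset(-1,1)$ is the bounded limit of the functions $\min\{1,\,n\operatorname{dist}(x,\mathbb R\setminus O)\}$, so it too satisfies (3.4). The images under $p$ of $(f-g)^+d\mu$ and $(f-g)^-d\mu$ are then finite measures on $(-1,1)$ which agree on open sets, and so are equal. Hence (3.4) holds for every bounded Borel $\theta$.

This contains (3.1). It also gives $\int(f-g)p\,d\mu=0$, which turns (3.3) into (3.2) for $k\in K$. Every bounded $\mathscr L$-measurable function is a positive multiple of a member of $K$. ∎

**4. The inequality for arbitrary $\Phi$.** Extend $\varphi$ to $[-\infty,\infty]$ by giving it the value $\inf_G\varphi$ to the left of $G$ and $\sup_G\varphi$ to the right. For $n=0,1,2,\dots$ put

$$\varphi_n=(-n\vee\varphi)\wedge n,\qquad d_n(u,v,w)=(u-v)\,[\varphi_n(v)-\varphi_n(w)].$$

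Each $\varphi_n$ is bounded and nondecreasing.

LEMMA 4.1. *If $u,v,w\in G$ and $\Delta(u,w)<\infty$, then the numbers $\Delta(u,w)-d_n(u,v,w)$ are nonnegative and tend to $\Delta(u,v)+\Delta(v,w)$.*

*Proof.* Let $\Delta_n$ be given by (2.1) with $\varphi_n$ in place of $\varphi$ and with $\Phi$ unchanged. Then $\Delta_n$ is finite and tends to $\Delta$ pointwise. Expanding both sides verifies the three-point identity

$$\Delta_n(u,w)-d_n(u,v,w)=\Delta_n(u,v)+\Delta_n(v,w).$$

Since $\Delta(u,w)$ is finite, the stated limit follows.

Up to a fixed sign, $\varphi_n(v)-\varphi_n(w)$ is the length of the part of $[-n,n]$ lying between $\varphi(v)$ and $\varphi(w)$. So $d_n$ is monotone in $n$, with $d_0=0$. The sequence in the lemma thus moves monotonically from $\Delta(u,w)\ge0$ to a nonnegative limit. ∎

*Proof of Theorem 1.1.* Lemmas 3.1 and 3.2 supply $p$ and $g$. On the set where $g$ lies to the right of $G$ one has $f-g<0$ a.e., while the integral of $f-g$ over this set vanishes by (3.1). So the set is null. The same holds on the left, and $g\in G$ a.e.

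In proving (1.1) one may assume $J_\Phi(f,h)<\infty$, so that $\Delta(f,h)<\infty$ a.e. Relations (3.1) with $\psi=\varphi_n$ and (3.2) with $k=\varphi_n(h)$ give

$$\int d_n(f,g,h)\,d\mu\ge0. \tag{4.1}$$

By Lemma 4.1 and Fatou's lemma,

$$J_\Phi(f,g)+J_\Phi(g,h)\ \le\ \liminf_{n\to\infty}\int\big[\Delta(f,h)-d_n(f,g,h)\big]\,d\mu\ \le\ J_\Phi(f,h). \tag{4.2}$$

This proves the theorem. ∎

**5. Fitting by truncation.** Nothing in this section is needed for Theorem 1.1. Its purpose is to connect that theorem with the formulation in [4].

LEMMA 5.1. *If $p_1,p_2$ are maximizers belonging to integrable functions $f_1,f_2$, then*

$$\int\big[(p_1-p_2)^+\big]^2d\mu\le2\int(f_1-f_2)^+d\mu .$$

*In particular the maximizer is unique a.e., and the map $f\mapsto p$ preserves order and is continuous from $L^1$ to $L^2$.*

*Proof.* Put $e=(p_1-p_2)^+$ and $g_i=p_i/s(p_i)$. Apply (3.3) to $f_1$ with $k=p_1\wedge p_2=p_1-e$, and to $f_2$ with $k=p_1\vee p_2=p_2+e$. The sum of the two inequalities is

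$$\int(g_1-g_2)\,e\,d\mu\le\int(f_1-f_2)\,e\,d\mu .$$

The left integrand is at least $e^2$, since $x/s(x)$ has derivative at least $1$. The right one is at most $2(f_1-f_2)^+$. ∎

Let $f$ now be any real measurable function. For positive integers $M,N$, let $g_{M,N}$ be the fit which Theorem 1.1 assigns to $f_{M,N}=(-M\vee f)\wedge N$. That theorem, with $G=[-M,N]$, shows that $g_{M,N}$ is essentially bounded. With $\Phi(u)=u^2$ it shows that $g_{M,N}$ is the unique $\mathscr L$-measurable least squares fit to $f_{M,N}$. By Lemma 5.1, $g_{M,N}$ increases with $N$ and decreases with $M$. Hence

$$g^*=\lim_{M\to\infty}\ \lim_{N\to\infty}g_{M,N}$$

exists a.e. in $[-\infty,\infty]$. This is the function defined in [4, (5.4)–(5.5)].

COROLLARY 5.1. *If $f$ is integrable, then $g^*=g$ a.e.*

*Proof.* The limits $f_{M,N}\to-M\vee f$ and $-M\vee f\to f$ are monotone and hold in $L^1$. By Lemma 5.1 the corresponding maximizers converge monotonically and in $L^2$, hence a.e. Now apply the continuous map $x\mapsto x/s(x)$. ∎

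The next statement is Theorem 5.2 of [4], with its implicit hypotheses written out. The condition on $g^*$ is needed for the terms to be defined. Left continuity of $\varphi$ is part of the setting of [4, §2], and can fail only if $\Phi$ jumps at a right endpoint belonging to $G$.

COROLLARY 5.2. *Let $f$ be measurable, let $f$ and $g^*$ lie in $G$ a.e., and let $\varphi$ be left continuous on $G$. Then* (1.1) *holds with $g^*$ in place of $g$, for every bounded $\mathscr L$-measurable $h$ with $h\in G$ a.e.*

*Proof.* Assume $J_\Phi(f,h)<\infty$. It suffices to prove (4.1) for $g^*$, since (4.2) then applies unchanged. Fix $n$. For $M,N\ge\sup|h|$ and $\varepsilon>0$ put

$$X=d_n(f_{M,N},\ g_{M,N}-\varepsilon,\ h).$$

Lemma 3.2, applied to $f_{M,N}$, gives $\int X\,d\mu\ge-2n\varepsilon$.

Since $f_{M,N}$ lies between $h$ and $f$, it lies in $G$ a.e., and hence so does $g_{M,N}$. For the same reason $\Delta(f_{M,N},h)\le\Delta(f,h)$, by convexity in the first argument. Where $g_{M,N}-\varepsilon\in G$, Lemma 4.1 therefore gives $X\le\Delta(f,h)$. Elsewhere $g_{M,N}-\varepsilon$ is to the left of $G$, and $X\le0$. So the integrable function $\Delta(f,h)$ bounds every $X$ from above a.e.

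Take upper limits as $N\to\infty$, then as $M\to\infty$, and then as $\varepsilon\downarrow0$ along a sequence. At almost every point, for fixed $\varepsilon$, for $M$ large and then $N$ large,

$$f_{M,N}=f\qquad\text{and}\qquad g^*-2\varepsilon<g_{M,N}-\varepsilon<g^* .$$

By left continuity the iterated upper limit of $X$ is $d_n(f,g^*,h)$. Fatou's lemma for upper limits, used at each of the three stages, gives $\int d_n(f,g^*,h)\,d\mu\ge0$. ∎

**6. Concluding remarks.**

1°. The functional $I$ is found as follows. If one function is best for every $\Phi$, then any convenient strictly convex $\Phi$ can be used to locate it. The traditional choice $u^2$ calls for a second moment. The choice $\Phi(u)=\sqrt{1+u^2}$ calls only for a first. For this $\Phi$, the substitution $k=\varphi(h)=h/\sqrt{1+h^2}$ gives

$$J_\Phi(f,h)=\int\sqrt{1+f^2}\,d\mu-I(k).$$

2°. If $\mathscr L$ is a σ-algebra, (3.2) applies to both $k$ and $-k$, and so $g=E(f\mid\mathscr L)$. Section 3 then constructs the ordinary conditional expectation directly in $L^1$.

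For a σ-algebra and finite $\Phi$, Bogdan, Kutek and Pietruska-Pałuba [3, Proposition 1.4] obtain equality in (1.1) by restricting to the sets $\{|g|\le n,\ |h|\le n\}$. That device does not carry over directly to a σ-lattice, because multiplication by the indicator of such a set can destroy $\mathscr L$-measurability. Clipping $\varphi$, as in §4, preserves it.
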